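# Embedding Gaussian ARMA sequences in affine stochastic delay differential equations

Claude

*Autonomous unpublished manuscript*

For stationary solutions of the affine stochastic delay differential equation

$$dX(t)=\Big(\gamma_0X(t)+\int_{-r}^0X(t+u)g(u)\,du\Big)dt+\sigma\,dW(t),$$

we determine which Gaussian ARMA laws the sample $(X(n\Delta))_{n\in\mathbb Z}$ can have. Let $r,\sigma,\Delta>0$ and a finite order of smoothness for $g$ be prescribed, with no bound on the size of $\gamma_0$ and $g$. A centred Gaussian ARMA sequence is exactly such a sample if and only if its spectral density has no zero. In particular, the observations can be independent. For each of these sequences, the covariance functions of the embedding solutions are uniformly dense among all continuous covariance functions with the correct values on $\Delta\mathbb Z$. Hence the delay model puts no restriction, up to closure, on the behaviour between the observations.

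*Keywords:* aliasing; ARMA process; embedding problem; entire function of exponential type; identifiability; low-frequency observations

## 1. Introduction

### 1.1. The model

An affine stochastic delay differential equation (SDDE)

$$dX(t)=\Big(\int_{-r}^0X(t+u)\,da(u)\Big)dt+\sigma\,dW(t),\tag{1.1}$$

with a finite signed weight measure $a$ on $[-r,0]$, is an autoregression in continuous time. Reiss (2005) showed how to estimate $a$ adaptively and at the minimax rate from a continuous record. For observations $X(n\Delta)$ with fixed $\Delta>0$, he asked whether any consistent estimator exists.

Behind this lie two structural questions. Which time series are samples of (1.1)? And what does the equation tell us about the process once the law of its sample is known?

The model appears very rigid. The reciprocal of its spectral density is an entire function of exponential type at most $r$, with growth on the real line prescribed by $\sigma$. When $r$ is much smaller than $\Delta$, one might expect samples resembling an AR(1) sequence.

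We answer both questions for Gaussian ARMA sequences. Whatever $r$, $\sigma$ and $\Delta$ are, positivity of the spectral density is the only obstruction to an exact embedding (Theorem 3.1). Moreover, every mean-square continuous stationary interpolation of such a sequence is a limit of exact embeddings (Theorem 3.2). For example, a solution with independent samples can have correlation arbitrarily close to $1$, or to $-1$, at a prescribed irrational multiple of $\Delta$. The weights can be taken smooth of any finite order, but their size is not controlled.

### 1.2. The embedding procedure

At large lags, the covariance function is a sum of residues over the characteristic roots. Except in the Ornstein–Uhlenbeck case there are infinitely many roots, whereas an ARMA covariance contains finitely many exponentials. We therefore place the roots in arithmetic progressions, whose members the sample cannot distinguish, and make the residues cancel in all but finitely many progressions.

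We first solve a linear version of this problem, in which sums of spectral densities are allowed. We then build its solution into a single characteristic function. A fixed point argument makes the infinitely many cancellations exact.

### 1.3. Related approaches

Küchler and Sørensen (2013) developed parametric inference for discretely observed affine SDDEs under an identifiability assumption. Aliasing in finite-dimensional linear systems was studied by Phillips (1973) and Hansen and Sargent (1983).

The embedding problem has mostly been posed for continuous-time ARMA (CARMA) processes; see Chan and Tong (1987) and Thornton and Chambers (2013). Brockwell and Brockwell (1999) showed that a zero of the spectral density prevents such an embedding. Our necessary condition is the analogue of theirs. Positivity is not sufficient for CARMA processes: their sampled covariances are exponential polynomials on all of $\mathbb N_0$, which excludes white noise and all finite moving averages. Basse-O'Connor et al. (2017) discuss representations of invertible CARMA processes by delay equations in which the memory may be unbounded. To our knowledge, no general embedding theorem has been available for bounded memory.

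Several of our tools have familiar ancestors. Removing a pole at the price of more remote ones recalls Runge's theorem. Moving zeros while preserving power sums is standard in the approximation of subharmonic functions (Yulmukhametov 1985; Lyubarskii and Malinnikova 2001). Passing rounding errors on to later points is the principle of noise-shaping quantization (Daubechies and DeVore 2003).

### 1.4. Structure and notation

Section 2 translates the problem into complex analysis. Section 3 states the embedding theorems and Section 4 their statistical consequences. The proofs are in Sections 5 to 8, and the Appendix lists the classical tools.

The *height* of $z\in\mathbb C$ is $\operatorname{Im}z$, its *class* is $z+\mathbb Z$, and its *mirror image* is $-\bar z$. We write

$$f^*(z)=\overline{f(\bar z)},\qquad f^\sharp(z)=\overline{f(-\bar z)},\qquad \mathcal Sf(z)=\sum_{n\in\mathbb Z}f(z+n),$$

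and $\operatorname{Im}^+z=\max(\operatorname{Im}z,0)$. Only poles in the upper half-plane are counted. The symbol $\lesssim$ denotes inequality up to a constant, and $\asymp$ denotes two-sided bounds.

## 2. Affine stochastic delay differential equations and their samples

Let $\chi_a(\lambda)=\lambda-\int_{-r}^0e^{\lambda u}\,da(u)$, and let $v_0(a)$ be the supremum of the real parts of its zeros. A stationary solution of (1.1) exists if and only if $v_0(a)<0$. It is then unique in law, centred and Gaussian, with covariance function

$$q_a(t)=\frac{\sigma^2}{2\pi}\int_{\mathbb R}\frac{e^{\mathrm itx}}{|\chi_a(\mathrm ix)|^2}\,dx;$$

see Gushchin and Küchler (2000) and Reiss (2005, Theorem 2.1).

**Definition 2.1.** For $s\in\mathbb N$, let $\mathcal W^s$ be the set of weights $a=\gamma_0\delta_0+g(u)\,du$ with $\gamma_0\in\mathbb R$, $g\in C^s([-r,0])$ and $v_0(a)<0$.

The spectral density of a centred stationary sequence $Z$ is the 1-periodic function $F$ with $\mathbb E[Z_0Z_n]=\int_0^1F(x)e^{2\pi\mathrm inx}dx$. The sequence is *ARMA* if $F$ is a rational function of $e^{2\pi\mathrm ix}$.

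Linear changes of time and amplitude preserve stability and the smoothness of $g$. In all proofs we may therefore assume

$$\Delta=2\pi,\qquad\sigma^2=2\pi,\tag{2.1}$$

with $r>0$ arbitrary. Put

$$A_a(z)=-\mathrm i\chi_a(\mathrm iz)=z+\mathrm i\int_{-r}^0e^{\mathrm izu}\,da(u),\qquad f_a=\frac1{A_aA_a^*}.$$

Stability means that all zeros of $A_a$ have positive height. We have $q_a(t)=\int f_a(x)e^{\mathrm itx}dx$, and the sample has spectral density $\mathcal Sf_a$.

**Lemma 2.1.** *Let $A$ be entire and zero-free on $\{\operatorname{Im}z\le0\}$, with $A^\sharp=-A$ and $|A(z)|\lesssim(1+|z|)e^{r\operatorname{Im}^+z}$. Suppose that*

$$A(x)=x+\sum_{j=0}^{s+1}c_jx^{-j}+O(|x|^{-s-2}),\qquad x\to\pm\infty.$$

*Then $A=A_a$ for some $a\in\mathcal W^s$.*

**Lemma 2.2.** *Let $v_0(a)<0$, and let all but finitely many zeros $\zeta$ of $A_a$ be simple. If $C>0$ and $\sum_\zeta|\operatorname{Res}_\zeta f_a|e^{-C\operatorname{Im}\zeta}<\infty$, then*

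$$\int_{\mathbb R}f_a(x)e^{\mathrm itx}dx=2\pi\mathrm i\sum_\zeta\operatorname{Res}_\zeta\big(f_a(z)e^{\mathrm itz}\big),\qquad t>C.$$

## 3. Construction of the embedding

### 3.1. The general idea

For $t\in2\pi\mathbb Z$, the function $e^{\mathrm itz}$ is constant on each class. Simple poles in one class therefore disappear from Lemma 2.2 if their residues add up to zero.

To cancel a residue we use a *well*. This consists of a pole in the required class, its *centre*, surrounded by a *rim* of auxiliary poles on a periodic grid. We measure a residue at height $y$ against $e^{k(y)}$, where $k$ is strictly convex with bounded slope. Convexity makes the rim negligible compared with the centre on this scale. The bounded slope leaves only finitely many covariances outside the scope of Lemma 2.2.

A function of positive exponential type also needs many further zeros. We round these to the grid so accurately that the smoothness of $g$ survives. Finally, the residue sum in each high class is corrected by moving a zero of twice the height. That zero starts a new class, which is corrected in the same way.

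### 3.2. Results

**Theorem 3.1.** *Let $r,\sigma,\Delta>0$ and $s\in\mathbb N$. For a centred Gaussian ARMA sequence $Z$ with spectral density $F$, the following are equivalent:*

1. *$F$ has no real zero;*
2. *$Z$ has the law of $(X(n\Delta))_{n\in\mathbb Z}$ for a stationary solution of (1.1) with some finite signed weight measure;*
3. *the same holds with a weight in $\mathcal W^s$.*

Write $\mathcal W^s(Z)$ for the set of weights in statement 3.

**Theorem 3.2.** *Let $Z$ satisfy the conditions of Theorem 3.1. Let $q$ be any continuous real covariance function on $\mathbb R$ with $q(n\Delta)=\mathbb E[Z_0Z_n]$ for all $n$. Then*

$$\inf_{a\in\mathcal W^s(Z)}\ \sup_{t\in\mathbb R}|q_a(t)-q(t)|=0.$$

Both theorems follow from the next statement.

**Proposition 3.3.** *Assume (2.1), and let $F$ be a strictly positive ARMA spectral density. Let $p$ be an even polynomial, positive on $\mathbb R$, of degree $4n_0+2$ with $n_0\ge2$ even. Suppose that $\mathcal S(1/p)<F$ on $\mathbb R$. Then there is a sequence of weights $a\in\mathcal W^s$ with $\mathcal Sf_a=F$ along which $f_a\to1/p$ locally uniformly on $\mathbb R$.*

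### 3.3. Discussion

**Example 3.1.** For every $r>0$, however small, some stationary solution has independent standard normal values at the times $n\Delta$. The same holds for an AR(1) sequence with negative coefficient and for every invertible moving average. The sample of an Ornstein–Uhlenbeck process is also the sample of a delay equation with any other diffusion coefficient.

Two limitations should be noted. The theorems concern ARMA sample laws and make no claim about the identifiability of other weights. They also give no bound on $\|a\|_{\mathrm{TV}}$, and so do not decide identifiability on a fixed ball of weights when $\Delta$ is small relative to that ball.

## 4. Consequences for estimation

Theorem 3.2 shows that $\mathcal W^s(Z)$ is infinite. Hence, for any fixed $\Delta$, no consistent estimator exists on the Besov classes $M(s,p,S,\delta)$ of Reiss (2005), once $S$ is large and $\delta$ is small. For two natural functionals we can determine the identified set up to closure.

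**Corollary 4.1.** *Let $Z$ satisfy the conditions of Theorem 3.1, and let $a$ range over $\mathcal W^s(Z)$.*

*(i) If $t/\Delta$ is irrational, the correlations $q_a(t)/q_a(0)$ are dense in $[-1,1]$.*

*(ii) The total masses $a([-r,0])$ form a dense subset of $\big(-\infty,-\sigma/\sqrt{\Delta F(0)}\big)$.*

*Consequently, even for estimators based on the whole sequence $(X(n\Delta))_{n\in\mathbb Z}$, and with $t$ as in (i),*

$$\inf_{\hat\varrho}\sup_{a\in\mathcal W^s(Z)}\mathbb E_a\Big|\hat\varrho-\frac{q_a(t)}{q_a(0)}\Big|=1,\qquad\inf_{\hat a}\sup_{a\in\mathcal W^s(Z)}\mathbb E_a\|\hat a-a\|_{\mathrm{TV}}=\infty.$$

The first value is attained by the estimator $\hat\varrho=0$, which ignores the data.

## 5. Proofs for the characteristic function

### 5.1. Proof of Lemma 2.1

The function $A(z)-z-c_0$ is square integrable on $\mathbb R$, of exponential type at most $r$, and polynomially bounded in the lower half-plane. By the Paley–Wiener theorem it equals $\mathrm i\int_{-r}^0e^{\mathrm izu}g(u)du$ with $g\in L^2$.

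Subtracting a combination of $(x-\mathrm i)^{-j}$, $1\le j\le s+1$, leaves a remainder $O((1+|x|)^{-s-2})$. This remainder is the Fourier transform of a $C^s$ function. The subtracted terms are transforms of multiples of $u^{j-1}e^u\mathbf 1_{u\le0}$. Thus $g\in C^s([-r,0])$.

The symmetry makes $g$ and $\gamma_0=-\mathrm ic_0$ real. Only finitely many zeros of $A$ lie below any given height, so $v_0(a)<0$. ∎

### 5.2. Proof of Lemma 2.2

Write $A=A_a$. In the upper half-plane, $|A^*(z)|\asymp|z+\mathrm i|$. Hence $e^{\mathrm irz}A/A^*$ is a meromorphic inner function. It equals $\gamma e^{\mathrm ir'z}B$, where $|\gamma|=1$, $r'\ge0$, and $B$ is the Blaschke product of the zeros of $A$.

If $r'>r$, then $A$ would be $O(1+|z|)$ in the plane and would decay along $\mathrm i\mathbb R_+$, which is impossible. Therefore

$$Bf_a=\bar\gamma e^{\mathrm i(r-r')z}(A^*)^{-2}\in H^2.$$

Let $P$ be the sum of the principal parts of $e^{\mathrm iCz}f_a$. The heights of the poles are bounded away from zero, so this series converges absolutely in $L^2(\mathbb R)$, and $BP\in H^2$. The $H^2$ function $B(e^{\mathrm iCz}f_a-P)$ vanishes at the zeros of $B$, with multiplicity. Thus $e^{\mathrm iCz}f_a-P\in H^2$.

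Taking Fourier transforms gives the formula for almost all $t>C$. Both sides are continuous in $t$. ∎

## 6. The linear problem

Fix $F$ and $p$ as in Proposition 3.3 and set

$$G=\tfrac12\big(F-\mathcal S(1/p)\big).$$

This function is even, positive on $\mathbb R$, and rational in $e^{2\pi\mathrm iz}$. By the residue theorem,

$$\int_0^1G(x)e^{2\pi\mathrm ijx}dx=2\pi\mathrm i\sum_{0\le\operatorname{Re}\zeta<1}\operatorname{Res}_\zeta\big(Ge^{2\pi\mathrm ijz}\big)\tag{6.1}$$

for all large integers $j$. The same holds for $F$.

Let $\mathcal P$ be the union of the classes of the poles of $F$ and $1/p$. Let $n_{\mathcal P}$ bound the orders of these poles. Choose $\theta\in(0,1)$ so that no point of $\mathcal P$ has height in $\theta+\mathbb Q$. For a large power of two $C$, define

$$k(y)=C(y-2y^{3/4}),\qquad J=\lfloor C/2\pi\rfloor,\qquad\eta_l=(2^lC)^{-5},$$

$$\mathcal G_C=\bigcup_{l\ge0}\{z\in\mathrm i\theta+\eta_l\mathbb Z[\mathrm i]:\operatorname{Im}z\ge2^l\}.$$

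The set $\mathcal G_C$ increases with $C$ and is invariant under translation by $1/C$. Every point of height $y\ge1$ lies within $O((Cy)^{-5})$ of it.

We have $k\le-C$ on $[1,2]$ and $k\ge0$ on $[16,\infty)$. For $y\ge1$, also $k(y)\le Cy$, $|k'(y)|\le C$ and $k''(y)=\frac38Cy^{-5/4}$. Put

$$\Phi_y(t)=-\mathrm ik'(y)t-\tfrac14k''(y)t^2.$$

Taylor's formula gives

$$\operatorname{Re}\Phi_y(t)\le k(y+\operatorname{Im}t)-k(y)-\tfrac15k''(y)|t|^2,\qquad|t|\le y/500.\tag{6.2}$$

### 6.1. Wells

**Lemma 6.1.** *Let $\lambda$ have height $y\ge2$. Let $0<\rho\le y/1000$ and $\alpha\in\mathbb C$, and let the integer $m$ exceed an absolute constant. Let $V$ be holomorphic and zero-free on the disc $|z-\lambda|\le4\rho$, with*

$$\rho^m|\alpha V(\lambda)|=1,\qquad\rho\,\big|\Phi_y'(z-\lambda)+V'(z)/V(z)\big|\le m/100.$$

*Suppose that every point of this disc lies within $\rho m^{-4}$ of $\mathcal G_C$. Then there is a monic polynomial $Q$ with simple zeros, namely $\lambda$ and $m$ rim points $\zeta\in\mathcal G_C$ with $\rho/2<|\zeta-\lambda|<2\rho$, such that*

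$$Q(z)=(z-\lambda)^{m+1}\Big(1+O\Big(\frac{m^{-3}\rho}{|z-\lambda|}\Big)\Big),\qquad|z-\lambda|\ge2\rho,\tag{6.3}$$

$$(VQ)(\lambda+t)=\alpha^{-1}te^{-\Phi_y(t)}\big(1+O(m^{-3})\big),\qquad|t|\le\rho/2,\tag{6.4}$$

$$\sum_{\zeta\ \mathrm{rim}}\frac{e^{-k(\operatorname{Im}\zeta)}}{|V(\zeta)Q'(\zeta)|}\lesssim|\alpha|\exp\Big(-k(y)-\frac{k''(y)\rho^2}{20}\Big).\tag{6.5}$$

*All constants are absolute.*

*Proof.* Define $b$ on $|w|\le4$ by

$$e^{b(w)}=\frac{e^{-\Phi_y(\rho w)}}{\alpha\rho^mV(\lambda+\rho w)}.$$

Then $\operatorname{Re}b(0)=0$ and $|b'|\le m/100$. Put $P(w)=w^m+e^{b(w)}$. For $3/2\le|w|\le4$ we have $|e^bw^{-m}|\le0.7^m$. For $|w|\le2/3$ we have $|w^me^{-b}|\le0.7^m$. By Rouché's theorem, $P$ has exactly $m$ zeros, all in $2/3<|w|<3/2$.

Write $P=P_0e^v$, where $P_0$ is the monic polynomial with these zeros. On the outer annulus,

$$\log(P/w^m)=\log(P_0/w^m)+v$$

is the Laurent decomposition of a function of size $O(0.7^m)$. Hence $v=O(0.7^m)$ for $|w|\le3$, and $\log(P_0/w^m)=O(0.7^m/|w|)$ for $|w|\ge2$.

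At a zero $w_0$,

$$|P'(w_0)|=|e^{b(w_0)}|\,|m/w_0-b'(w_0)|\ge\tfrac12m|e^{b(w_0)}|.$$

Within distance $1/m$ of $w_0$ we have $|P''|\lesssim m^2|e^{b(w_0)}|$. So the zeros are simple and have mutual distances $\gtrsim1/m$.

Move each zero by at most $m^{-4}$, so that $\lambda+\rho w_0\in\mathcal G_C$, and call the new monic polynomial $P_1$. The relative change is $O(m^{-3})$ on $|w|\le1/2$ and $O(m^{-3}/|w|)$ on $|w|\ge2$. For the derivative at a zero it is $O(m^{-2})$.

Set $Q(z)=(z-\lambda)\rho^mP_1((z-\lambda)/\rho)$. Then (6.3) and (6.4) hold, and $|VQ'|(\zeta)\gtrsim m|\alpha^{-1}e^{-\Phi_y(\zeta-\lambda)}|$ on the rim. Now (6.2) yields (6.5). ∎

### 6.2. Sums of elementary densities

A *grid* is a closed, discrete, 1-periodic set $\mathcal G$ with $\mathcal G_C\subset\mathcal G\subset\{\operatorname{Im}z\ge1\}\setminus\mathcal P$.

An *elementary density* is a function $\varphi=c/(QQ^*)$, where $c>0$ and $Q$ is a non-constant monic polynomial. Each zero of $Q$ must either be simple and in $\mathcal G$, or have order at most $n_{\mathcal P}$ and lie in $\mathcal P$. Put

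$$\|\varphi\|_0=\sup_{x\in\mathbb R}(1+x^2)\varphi(x),\qquad\|\varphi\|=\|\varphi\|_0+\sum_{\zeta\in\mathcal G}|\operatorname{Res}_\zeta\varphi|e^{-k(\operatorname{Im}\zeta)}+|\varphi|_{\mathcal P}.$$

Here $|\varphi|_{\mathcal P}$ is the sum of the moduli of all principal part coefficients at points of $\mathcal P$. For a series $\psi$ of elementary densities, $\|\psi\|$ and $\|\psi\|_0$ denote the sums over its terms.

Define the linear map $\Lambda=(\Lambda',\Lambda'',\Lambda''')$ as follows:

- $\Lambda'\varphi$ lists the sum of the residues in each class of $\mathcal G$;
- $\Lambda''\varphi$ lists the coefficientwise sum of the principal parts in each class of $\mathcal P$;
- $\Lambda'''\varphi=\big(\int\varphi(x)e^{2\pi\mathrm ijx}dx\big)_{0\le j\le J}\in\mathbb R\times\mathbb C^J$.

Let $E$ be the real $\ell^1$ space of such triples $e=(e',e'',e''')$. Its coordinates are the real and imaginary parts of the entries, after multiplying $e'_\lambda$ by $e^{-k(\operatorname{Im}\lambda)}$. We also write $|e'|=\sum|e'_\lambda|e^{-k(\operatorname{Im}\lambda)}$.

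Let $e_G\in E$ consist of zero, the principal parts of $G$, and the integrals $\int_0^1Ge^{2\pi\mathrm ijx}dx$, $0\le j\le J$.

**Proposition 6.2.** *For every sufficiently large $C$ there are $c_1,C_1,Y_1>0$, independent of the grid, with the following property. Whenever $\|e-e_G\|\le2c_1$, there is a series $\psi$ of elementary densities with $\Lambda\psi=e$ and $\|\psi\|\le C_1$.*

*Moreover, for $Y\ge Y_1$, the terms having a pole of modulus greater than $4Y$ have all their poles above height $Y$, and their total $\|\cdot\|_0$ norm is at most $C_1e^{-Y}$.*

*Proof.* **Step 1: prescribed principal parts.** Let $\lambda$ have height $y>0$. Let $j\ge1$, $|\alpha|=1$ and $\varepsilon>0$. Put $y'=y+20$ and $\mu=\operatorname{Re}\lambda+\xi+\mathrm iy'$. For small $\xi>0$, the number

$$z_0=(\lambda-\mu)(\lambda-\bar\mu)=y'^2-y^2+\xi^2-2\mathrm i\xi y$$

satisfies $|z_0|<y'^2$ and $0<|\arg z_0|<1/10$.

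Take $Q=(z-\lambda)^j(z-\mu)^m$, and normalize $\varphi=c/(QQ^*)$ so that its leading Laurent coefficient at $\lambda$ has modulus one. Then $\|\varphi\|_0\lesssim(|z_0|/y'^2)^m$. For a suitable large $m$, we get $\|\varphi\|_0<\varepsilon$, and this coefficient lies at distance less than $1/5$ from $\alpha$.

Both properties persist when we split the multiple zero $\mu$ into nearby simple zeros in $\mathrm i\theta+\mathbb Z[\frac12,\mathrm i]$. These have height above $20$ and belong to $\mathcal G_C$ for large $C$. Call the result a *peak*.

Use $\alpha=\pm1,\pm\mathrm i$ and descending induction on $j$. This shows that any principal parts at $\mathcal P$ are attained by a finite positive combination of peaks with arbitrarily small $\|\cdot\|_0$ norm. Fix a finite family of peaks whose positive combinations attain every $e''$.

**Step 2: one residue.** Let $C$ be large. We claim that for all $\lambda$ with $0\le\operatorname{Re}\lambda\le1$ and height $y\ge1$, and all $|\alpha|=1$, there is $\varphi=c/(QQ^*)$ with simple poles at $\lambda$ and at points of $\mathcal G_C$ such that

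$$\big|e^{-k(y)}\operatorname{Res}_\lambda\varphi-\alpha\big|+\sum_{\zeta\ne\lambda}|\operatorname{Res}_\zeta\varphi|e^{-k(\operatorname{Im}\zeta)}\le\tfrac12,\qquad\|\varphi\|_0\le e^{-Cy/4}.\tag{6.6}$$

For $y\le2$, multiply a peak with $j=1$ and $\varepsilon=1$ by $e^{k(y)}\le e^{-C}$. By compactness in $(\lambda,\alpha)$, finitely many choices of the constant and the auxiliary zeros suffice. Since $k\ge0$ at those zeros, (6.6) follows.

For $y\ge2$, apply Lemma 6.1 with $\alpha e^{k(y)}$ in place of $\alpha$ and

$$m=\lceil4Cy\rceil,\qquad\rho=\frac{y^{3/4}}{1000},\qquad V=\frac{(z-\bar\lambda)^{m+1}}c,\qquad c=e^{k(y)}\rho^m(2y)^{m+1}.$$

Its hypotheses hold because $|\Phi_y'|\le2C$, $|V'/V|\le5C$ and $C$ is large. By (6.3), $Q^*/c=V(1+O(m^{-3}))$ on $|z-\lambda|\le4\rho$. Since $k''(y)\rho^2\gtrsim C$, estimates (6.4) and (6.5) give the first inequality. The second follows from

$$\|\varphi\|_0\lesssim cy^{-2m}\le2ye^{Cy}500^{-m}.$$

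In this case all poles lie within $y/2$ of $\lambda$.

**Step 3: all residues.** Given $e'$, sum the functions from Step 2 over the classes of $\mathcal G$, with $\alpha=e'_\lambda/|e'_\lambda|$ and coefficients $|e'_\lambda|e^{-k(\operatorname{Im}\lambda)}$. This attains $e'$ up to an error of size at most $|e'|/2$. Iteration gives a series $\mathcal Ke'$, with coefficient sum at most $2|e'|$, such that

$$\Lambda'\mathcal Ke'=e',\qquad\|\mathcal Ke'\|\le6|e'|,\qquad\|\mathcal Ke'\|_0\le2e^{-C/4}|e'|.\tag{6.7}$$

For a series $\psi$, write $\widetilde\psi=\psi+\mathcal K(-\Lambda'\psi)$. Then $\Lambda'\widetilde\psi=0$.

For $j>J$ we have $e^{-2\pi jy}\le e^{-k(y)}$. The residue formula can therefore be summed over the terms. It shows that $\int\widetilde\psi e^{2\pi\mathrm ijx}dx$ is the contribution of the poles in $\mathcal P$ alone.

**Step 4: removing the poles of $G$.** Choose a finite positive combination $\psi_0$ of peaks with $\Lambda''\psi_0=e_G''$ and $\mathcal S\psi_0<G/2$. Apply Step 3 with a large preliminary value $C'$ of $C$, and put $\psi_1=\widetilde\psi_0$.

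By (6.7), $R=G-\mathcal S\psi_1$ is positive. By (6.1), it is a trigonometric polynomial. We keep $\psi_1$ fixed from now on. Its norm is finite for every $C\ge C'$.

**Step 5: a kernel without poles.** The probability density proportional to $(x^2+441)^{-m}$ concentrates at zero as $m\to\infty$. Take $m$ large and split its pole as in Step 1. Then choose $C\ge C'$ large, with $J\ge\deg R$, and apply the operation $\widetilde{\ \ }$.

We obtain a series $\psi_2$ with all poles in $\mathcal G_C$ and $\Lambda'\psi_2=0$. The function $T=\mathcal S\psi_2$ is a trigonometric polynomial of degree at most $J$. Its Fourier coefficients of order at most $\deg R$ are as close to one as we wish. Hence $R=T*w$, with convolution on $\mathbb R/\mathbb Z$, for a strictly positive trigonometric polynomial $w$ of degree $\deg R$.

We may also assume that all Fourier coefficients of $T$ up to order $J$ are non-zero. To see this, let $\varphi=(z^2+y^2)^{-1}$ with $y\in\theta+\mathbb N$. Then

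$$\int\widetilde\varphi\,e^{2\pi\mathrm ijx}dx=\frac\pi y\big(e^{-2\pi jy}+O(e^{-k(y)})\big).$$

For large $y$ this is non-zero for all $0\le j\le J$, because $2\pi J<C$. Add a small generic positive multiple of $\widetilde\varphi$ to $\psi_2$.

**Step 6: conclusion.** Given $e$, the fixed family of peaks and (6.7) provide a series $\psi_3$ with

$$\Lambda'\psi_3=e',\qquad\Lambda''\psi_3=e''-e''_G,\qquad\|\psi_3\|\lesssim\|e-e_G\|.$$

The vector $e'''-\Lambda'''(\psi_1+\psi_3)$ lists the Fourier coefficients of a real trigonometric polynomial $R_e=R+O(\|e-e_G\|)$ of degree at most $J$. If $c_1$ is small, then $R_e=T*w_e$ with $w_e>0$ of degree at most $J$. Since $2J<C$, quadrature with $C$ equidistant points is exact for this convolution. Hence

$$\psi=\psi_1+\psi_3+\frac1C\sum_{l=0}^{C-1}w_e(l/C)\,\psi_2(\cdot-l/C)$$

satisfies $\Lambda\psi=e$ and has bounded norm.

Apart from terms with poles in a fixed bounded set, $\psi$ consists of bounded translates of the wells in Step 2, with bounded coefficient sum. A well with a pole of modulus greater than $4Y$ has $y>2Y$. The last assertion now follows from (6.6). ∎

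## 7. Proof of Proposition 3.3

Fix $C$ as in Proposition 6.2, so large that (6.1) holds for $F$ whenever $j>J$. Put

$$\tau=\min(r,\tfrac12),\qquad N=80(s+5),\qquad\beta=\frac1{400(N+2)},\qquad D=\frac{N+5}\beta.$$

Let $\mathcal G$ consist of $\mathcal G_C$ and the points

$$z+\eta_l^{d+1}w,\qquad z\in\mathrm i\theta+\eta_l\mathbb Z[\mathrm i],\quad\operatorname{Im}z\ge2^l+1,\quad1\le d\le D,\quad w\in\mathbb Z[\mathrm i],\quad|w|\le\eta_l^{-2},\tag{7.1}$$

for $l\ge0$. This is a grid with $O(y^{31})$ classes of height at most $y$.

For a large integer $Y$, set

$$H=Y^{40},\qquad L=H^{N+2},\qquad h(x)=(L^2+x^2)^{\beta/2},$$

$$\Omega=\{x+\mathrm iy:0\le y\le h(x)^2\},\qquad\Omega_0=\{x+\mathrm iy:y\le h(x)/4\}.$$

Thus $h(0)=Y^{1/10}$. Unless stated otherwise, constants do not depend on $Y$, and $o(\cdot)$ refers to $Y\to\infty$, uniformly in all other variables.

Let $E_Y$ be obtained from $E$ by dropping the classes of $\mathcal G$ of height at least $Y$. Let $\Lambda_Y$ be the corresponding part of $\Lambda$. The dimension $n$ of $E_Y$ is $O(Y^{31})$.

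### 7.1. Labels and their wells

We introduce *labels* $\ell$, each carrying a point $\lambda_\ell$ of height $y_\ell$ with $0\le\operatorname{Re}\lambda_\ell<1$:

- one *grid label* for each class of $\mathcal G$ of height at least $Y$;
- $2n$ *spare labels* $(j,\pm)$, $1\le j\le n$, each with point $\mathrm iH$;
- recursively, a new *successor* $\ell^+$ of every label $\ell$, with point $\lambda_\ell+\mathrm iy_\ell$.

There are $O(y^{31})$ labels of height at most $y$. Hence

$$\sum_\ell y_\ell^{-32}=o(1).\tag{7.2}$$

Number the labels by non-decreasing height, and define

$$x_\ell=L+4\sum_{\ell'\le\ell}\lceil y_{\ell'}\rceil^{42},\qquad B_\ell=\{|z-x_\ell|\le y_\ell^{42}\}.$$

The discs $B_\ell$ are disjoint. We have $x_\ell\lesssim L+y_\ell^{73}$, and so $h(x)\lesssim y_\ell^{1/10}$ for $|x|\le2x_\ell$. In $B_\ell$, place the *centres* and the *control point*

$$\lambda_{\ell,j}=\lambda_\ell+x_\ell+j\lceil y_\ell\rceil^{40}\quad(0\le j\le N),\qquad\mu_\ell=\lambda_{\ell,0}+\mathrm iy_\ell.$$

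These lie above $\Omega$, at distance at least $y_\ell/2$ from it. Any two centres or mirror images of centres, of heights $y$ and $y'$, have horizontal distance at least $\max(y,y')^{40}$. Finally, put

$$\alpha_{\ell,j}=(-1)^j\binom Nj\exp\big(k(y_\ell)+y_\ell^{1/5}\big).$$

**Lemma 7.1.** *There is a function $U=U^\sharp$, holomorphic for $\operatorname{Im}z>-1$, with only simple zeros. These are the centres, the control points, rim points in $\mathcal G$ at distances between $2$ and $y_\ell/4$ from their centres, and all their mirror images. Moreover:*

*(i) $|U(z)|\lesssim e^{\tau\operatorname{Im}z}$ for $\operatorname{Im}z\ge0$. On $\Omega$ we have $U'/U=-\mathrm i\tau+o(1)$, and on $\mathbb R$ we have $\log|U(x)|=-\operatorname{Re}(L-\mathrm ix)^\beta+o(1)$.*

*(ii) For $|t|\le1$,*

$$U(\lambda_{\ell,j}+t)=\alpha_{\ell,j}^{-1}te^{-\Phi_{y_\ell}(t)}\big(1+o(|t|/y_\ell)\big),\qquad|U(\mu_\ell+t)|\ge|t|.$$

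*(iii) The sum of $|U'(\zeta)|^{-1}e^{-k(\operatorname{Im}\zeta)}$ over the rim points in $B_\ell$ is at most $\exp(-y_\ell^{1/5})$.*

*Proof.* Let $m_\ell=\lceil4(C+\tau)y_\ell/\log y_\ell\rceil$ and $b_\lambda(z)=(z-\lambda)/(z-\bar\lambda)$. Define

$$W_0=\prod_\ell b_{\mu_\ell}\prod_{j=0}^Nb_{\lambda_{\ell,j}}^{m_\ell+1},\qquad U_0(z)=e^{-\mathrm i\tau z-(L-\mathrm iz)^\beta}W_0(z)W_0^\sharp(z).$$

For $\lambda$ of height $y$, we have

$$|b_\lambda-1|=\frac{2y}{|z-\bar\lambda|},\qquad\Big|\frac{b_\lambda'}{b_\lambda}\Big|=\frac{2y}{|z-\lambda||z-\bar\lambda|}.$$

For any given $z$, all centres and mirror images but at most one have horizontal distance at least $y^{40}/2$ from $z$. By (7.2), these factors, with their control points, contribute $o(1)$ to both $\log U_0$ and $U_0'/U_0$. On $\Omega$, the remaining one contributes $O(m_\ell/y_\ell)=o(1)$ to $U_0'/U_0$. Thus $U_0$ satisfies (i).

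Fix a centre $\lambda$, with associated $y$, $m$ and $\alpha$. Put $V=U_0/(z-\lambda)^{m+1}$. The same estimates give $V'/V=O(1)$ for $|z-\lambda|\le y/2$, and

$$\log|V(\lambda)|=\tau y-m\log(2y)+o(y).$$

The solution of $\rho^m|\alpha V(\lambda)|=1$ is therefore $\rho=y^{3/4+o(1)}$. Lemma 6.1 applies and gives a polynomial $Q_\lambda$.

Let $W_1=\prod_\lambda Q_\lambda/(z-\lambda)^{m+1}$, with the product over all centres, and put $U_1=U_0W_1W_1^\sharp$. By (6.3) and (7.2), $W_1=1+o(1)$ outside the discs $|z-\lambda|\le y/4$. On each such disc, the product of all other factors of $W_1W_1^\sharp$ is $1+O(y^{-8})$. Hence (6.4) gives

$$U_1(\lambda+t)=\alpha^{-1}te^{-\Phi_y(t)+\varepsilon_\lambda(t)},\qquad|\varepsilon_\lambda(t)|\lesssim y^{-2}\quad(|t|\le\rho/2).$$

By the separation of the centres, Carleson's theorem applies to them and their mirror images in $\{\operatorname{Im}z>-1\}$. After symmetrization, it gives a holomorphic $v=v^\sharp$ with $v(\lambda)=-\varepsilon_\lambda(0)$ and $\sup|v|=o(1)$. Set $U=U_1e^v$.

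Property (i) follows from Cauchy's estimates, together with the maximum principle for $e^{\mathrm i\tau z}U$ in the discs. Cauchy's estimates also give $\varepsilon_\lambda(t)+v(\lambda+t)=o(|t|/y)$. Near a control point, $\log|U(\mu_\ell+t)/t|=2\tau y_\ell+o(y_\ell)$. This proves (ii). Finally, (iii) follows from (6.5), since $k''(y)\rho^2=y^{1/4+o(1)}$. ∎

### 7.2. An entire function with zeros on the grid

By Lemma 7.1(i), the set $\{|U|=1\}\cap\Omega$ is a graph over $\mathbb R$ with slope $o(1)$. Its height lies between $\frac32h(x)$ and $2h(x)/\tau$. Along it, $\arg U$ has derivative $-\tau+o(1)$. Also, $U>0$ on the imaginary axis. So the zeros of $1+U$ in $\Omega$ are simple, and consist of points $\nu_1,\nu_2,\dots$ and their mirror images, where

$$\operatorname{Re}\nu_1=\pi/\tau+o(1),\qquad\nu_{j+1}-\nu_j=2\pi/\tau+o(1).\tag{7.3}$$

If $|1+U(z)|$ is small, then $\log U(z)$ is close to an odd multiple of $\pi\mathrm i$. Local inversion of $\log U$ then shows that

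$$|1+U(z)|\gtrsim\min\big(1,\operatorname{dist}(z,\{\nu_j,-\bar\nu_j:j\ge1\})\big),\qquad z\in\Omega.\tag{7.4}$$

**Lemma 7.2.** *There is an entire function $M=M^\sharp$ with only simple zeros. These are the zeros of $U$, certain background zeros $\nu_j'=\nu_j+o(1)$ in $\mathcal G$, and their mirror images. Moreover:*

*(i) $|M(z)|\lesssim e^{\tau\operatorname{Im}^+z}$. On $\Omega_0$, we have $M=1+o(1)$ and $M(z)\to1$ as $z\to\infty$. On $\Omega$, we have $|M(z)|\gtrsim\min(1,\operatorname{dist}(z,M^{-1}(0)))$.*

*(ii) $M=\exp\sum_bu_b$ in the lower half-plane, and $M=U\exp\sum_bu_b$ above $\Omega$. Each $u_b$ is holomorphic outside a disc of bounded radius about a point $\zeta_b\in\Omega$, and vanishes at infinity. There are $O(1)$ points $\zeta_b$ in each vertical strip of width one. The bound*

$$|u_b(z)|\lesssim(L+|\zeta_b|)^{-N-5}\tag{7.5}$$

*holds on $\Omega_0$, above $\Omega$, and whenever $|z-\zeta_b|\ge h(\operatorname{Re}\zeta_b)$.*

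*Proof.* Let $\Gamma$ be the upper boundary of $\Omega$, oriented from left to right. Put

$$I(z)=\frac1{2\pi\mathrm i}\int_{\mathbb R}\frac{\log(1+U(\zeta))}{\zeta-z}d\zeta-\frac1{2\pi\mathrm i}\int_\Gamma\frac{\log(1+1/U(\zeta))}{\zeta-z}d\zeta.$$

Both densities and their derivatives are $O(e^{-h(\operatorname{Re}\zeta)/2})$. A smooth partition of unity at unit scale therefore splits $-I$ into terms $u_b$ that satisfy (7.5) everywhere.

Define $M_1$ to be $e^{-I}$ below $\mathbb R$, $(1+U)e^{-I}$ in $\Omega$, and $Ue^{-I}$ above $\Gamma$. By the Plemelj formula, $M_1$ is continuous across both curves. Hence it is entire, and $M_1^\sharp=M_1$.

It remains to round the $\nu_j$. Divide them into consecutive blocks of $D^2$ points. Consider one block, with first point $\zeta_b$, and write $h=h(\operatorname{Re}\zeta_b)$. Let $l$ be maximal such that all its heights are at least $2^l+2$. Put $\eta=\eta_l$, so that $\eta\lesssim h^{-5}$.

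First round every point to $\mathrm i\theta+\eta\mathbb Z[\mathrm i]$. This changes the power sums $\sum(\nu_j-\zeta_b)^i$, $1\le i\le D$, by $O(\eta)$. Next divide the block into $D$ groups of $D$ points and correct the error in $D$ steps.

Suppose the error before step $d$ is $O(\eta^d)$. By (7.3), the Jacobian of the power sums with respect to the $d$th group is a Vandermonde matrix, up to constant factors, with bounded inverse. Displacements $O(\eta^d)$ of this group therefore reduce the error to $O(\eta^{2d})$. Round these displacements to $\eta^{d+1}\mathbb Z[\mathrm i]$. The new points have the form (7.1), and the new error is $O(\eta^{d+1})$.

After $D$ steps, expansion at infinity gives

$$u_b(z):=\sum_{j\in\mathrm{block}}\log\frac{z-\nu_j'}{z-\nu_j}=O(\eta^{D+1}+h^{-D-1}),\qquad|z-\zeta_b|\ge h.$$

This proves (7.5), since $\beta D=N+5$.

Let $R_1=\prod_j(z-\nu_j')/(z-\nu_j)$. We have $|\nu_j'-\nu_j|\lesssim(L+j)^{-\beta}$. By (7.3) and Hölder's inequality, $R_1=1+o(1)$ outside the unit discs about the $\nu_j$. Put $M=M_1R_1R_1^\sharp$. The assertions follow from (7.4), (7.5), and the maximum and minimum principles in these discs. ∎

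We now allow some zeros to move. Put $\delta_\ell=y_\ell^{-N}$. Let $t=(t_\ell)$ satisfy $|t_\ell|\le\delta_\ell$, with $t_\ell=0$ for grid labels. Define

$$\Pi_t(z)=\prod_\ell\Big(1-\frac{t_{\ell^+}}{z-\mu_\ell}\Big)\prod_{j=0}^N\Big(1-\frac{t_\ell}{z-\lambda_{\ell,j}}\Big),\qquad M_t=M\Pi_t\Pi_t^\sharp.$$

This moves $\lambda_{\ell,j}$ by $t_\ell$ and $\mu_\ell$ by $t_{\ell^+}$. Thus the control point of $\ell$ stays in the class of the centres of $\ell^+$.

We have $\Pi_t=1+o(1)$ at distance at least one from the moved points, and $\Pi_t=1+o(1/L)$ for $|z|\le L/2$. In particular, $|M_t(z)|\lesssim e^{\tau\operatorname{Im}^+z}$. Also $\sum_\ell\delta_\ell x_\ell^{s+3}<\infty$, because $N\ge73(s+3)+32$. Together with (7.5), Lemma A.1 gives, for fixed $Y$ and $t$,

$$M_t(x)=1+\sum_{j=1}^{s+2}c_j'x^{-j}+O(|x|^{-s-3}),\qquad x\to\pm\infty.\tag{7.6}$$

### 7.3. Inserting the elementary densities

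**An insertion factor.** Let $X\ge0$ and $\kappa\ge1$ be integers. Put $K=2\kappa+4/\beta$ and $h=h(X)$. For $d\in\theta+\mathbb N$, set

$$\Xi(z)=\frac{\prod_{j=1}^K(z-X-j-\mathrm id)}{\prod_\nu(z-\nu)},$$

where $\nu$ runs through the first $K+\kappa$ background zeros with real part greater than $X$. Multiplication by $\Xi$ deletes these zeros and inserts $K$ zeros in $\mathcal G$. The new zeros have distance at least one from the remaining background zeros.

We use two limits: $X=0$ with $Y\to\infty$, and $X\to\infty$ with $Y$ fixed. In either case $\prod|X-\nu|\asymp h^{K+\kappa}$. In the second, $h\asymp X^\beta$. So for any prescribed $c>0$ we can choose $d\in[h^{1/2},h^{3/2}]$ such that

$$\max(X,1)^2\,(\Xi\Xi^*)(X+z)\to c\quad\text{locally uniformly in }z.\tag{7.7}$$

Comparing factors gives the following bounds, with constants depending on $\kappa$:

$$\begin{aligned}|\Xi(x)|&\gtrsim|\Xi(X)|,&&x\in\mathbb R,\ |x-X|\le h,\\|\Xi(x)|&\gtrsim|x-X|^{-\kappa},&&x\in\mathbb R,\ |x-X|\ge h,\\\Xi(z)&=(z-X)^{-\kappa}\big(1+O(h^{3/2}/|z-X|)\big),&&|z-X|\ge h^2.\end{aligned}\tag{7.8}$$

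**The central part.** Write $1/p=c_0/(Q_0Q_0^*)$, where $Q_0$ is monic of degree $2n_0+1$ with zeros in $\mathcal P$. Then $Q_0^\sharp=-Q_0$. Take $\Xi_0$ with $X=0$, $\kappa=n_0$ and limit $c_0^{-1/2}$ in (7.7). Define

$$A_t^0=Q_0\Xi_0\Xi_0^\sharp M_t,\qquad f_t^0=\frac1{A_t^0(A_t^0)^*}.$$

Since $n_0$ is even, $Q_0\Xi_0\Xi_0^\sharp=z(1+o(1))$ for $|z|\ge h(0)^2$. By (7.7) and (7.8), $pf_t^0\to1$ locally uniformly in $\mathbb C$, and $f_t^0(x)\lesssim(1+x^2)^{-1}$ on $\mathbb R$.

Call a pole in the right half-plane *minor* if it is neither a moved centre nor a point of $\mathcal P$. Put

$$\mathcal R(f)=\sum_{\zeta\ \mathrm{minor}}|\operatorname{Res}_\zeta f|e^{-k(\operatorname{Im}\zeta)}.$$

We claim that $\mathcal R(f_t^0)$ decreases faster than every power of $Y$. For rim and control points, this follows from Lemma 7.1. At background zeros and zeros of $\Xi_0$, Lemma 7.2(i) bounds the residues by a fixed power of $Y$. Their weights are at most $e^{-h(\operatorname{Re}\zeta)}$ and $e^{-h(0)^{1/2}}$, respectively. This proves the claim.

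Let $\Lambda_+$ be defined like $\Lambda_Y$, but using only the right half-plane. Thus the integrals run over $(0,\infty)$, and poles on the imaginary axis count with weight $1/2$. We obtain

$$\Lambda_+f_0^0=\Lambda_+(1/p)+o(1),\qquad\Lambda_+f_t^0=\Lambda_+f_0^0+o(1/L).\tag{7.9}$$

For the second relation, use $\Pi_t=1+o(1/L)$ on $|z|\le L/2$. On the rest of the real line, $\Pi_t=1+o(1)$ and $f_0^0$ has integral $O(1/L)$.

**Choice of the elementary densities.** Put

$$e_*=\Lambda_+(1/p)+e_G-\Lambda_+f_0^0\in E_Y,$$

and let $e_1,\dots,e_n$ be the unit vectors of $E_Y$. By (7.9), Proposition 6.2 applies to $e_*\pm c_1e_j$, extended by zero. Truncating the series gives finite sums $\psi_j^\pm$ with all poles in $|z|\le4Y$ and

$$\|\psi_j^\pm\|\le C_1,\qquad\Lambda_Y\psi_j^\pm=e_*\pm c_1e_j+O(e^{-Y}).$$

For small real $\epsilon$, put $\pi_\epsilon(z)=H^2/(z^2+H^2/(1+\epsilon))$. On $\mathbb R$ and on $|z|\le4Y$,

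$$|\pi_0-1|\lesssim\min(1,|z|^2/H^2),\qquad|\pi_\epsilon-(1+\epsilon)\pi_0|\lesssim|\epsilon|\min(1,|z|^2/H^2).$$

Consequently $v_j^\pm=\Lambda_Y(\pi_0\psi_j^\pm)$ satisfies

$$v_j^\pm=e_*\pm c_1e_j+O(1/H),\qquad\Lambda_Y(\pi_\epsilon\psi_j^\pm)=(1+\epsilon)v_j^\pm+O(|\epsilon|/H).$$

The map $\omega\mapsto\sum\omega_j(v_j^+-v_j^-)$ differs from $2c_1\,\mathrm{Id}$ by $O(1/H)$ in the $\ell^1$ operator norm. So there is $\omega\in\mathbb R^n$ with $\|\omega\|_1\lesssim n/H=o(1)$ and

$$\frac1{2n}\sum_{j,\pm}(1\pm\omega_j)v_j^\pm=e_*.$$

For $\xi\in\mathbb R^n$ with $\|\xi\|_1\le H^{-N-1}$, it follows that

$$\frac1{2n}\sum_{j,\pm}(1\pm\omega_j)\Lambda_Y(\pi_{\pm\xi_j}\psi_j^\pm)=e_*+\frac{c_1}n\big(\xi+o(\|\xi\|_1)\big).\tag{7.10}$$

From now on, the spare labels have displacements

$$t_{(j,\pm)}=\mathrm iH\big((1\pm\xi_j)^{-1/2}-1\big).$$

These have modulus at most $H^{-N}$, as required.

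**Insertion.** List the terms of all the sums $(1\pm\omega_j)\psi_j^\pm/(2n)$ as $\varphi_i=c^{(i)}/(Q_iQ_i^*)$, $1\le i\le i_0$. Let $\ell(i)=(j,\pm)$ be the spare label of the sum containing $\varphi_i$.

Keep $Y$ fixed. Choose integers $X_i$ among the midpoints $(x_\ell+x_{\ell+1})/2$, with $X_{i+1}\ge2X_i$, and let $X_1\to\infty$. Take $\Xi_i$ with $X=X_i$, $\kappa=\deg Q_i+1$ and limit $1/(c^{(i)}H^2)$ in (7.7). Define

$$\Psi_i(z)=Q_i(z-X_i)\,(z-X_i-\mathrm iH-t_{\ell(i)})\,\Xi_i(z),$$

$$A_t=A_t^0\prod_i\Psi_i\Psi_i^\sharp,\qquad f_t=\frac1{A_tA_t^*}.$$

The following statements hold uniformly in $t$ as $X_1\to\infty$. Their constants may depend on $Y$.

1. By (7.8), $\Psi_i\to1$ uniformly on $|z-X_i|\ge h(X_i)^2$. This region contains all discs $B_\ell$.
2. Since $M_t\to1$ near $X_i$, relation (7.7) gives $f_t(X_i+z)/(\pi_{\pm\xi_j}\varphi_i)(z)\to1$ locally uniformly.
3. For real $x$ with $|x-X_i|\le h(X_i)$, we have $f_t(x)\lesssim\varphi_i(x-X_i)$. On the rest of $(0,\infty)$, we have $f_t\lesssim f_t^0$. Both bounds follow from (7.8).
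4. At the zeros of $\Xi_i$ and the remaining background zeros within $h(X_i)^2$ of $X_i$, the residues are bounded by a power of $X_i$, by Lemma 7.2(i). These points have height at least $h(X_i)^{1/2}$. Their total contribution to $\mathcal R(f_t)$ therefore tends to zero.

By dominated convergence, $\Lambda_+f_t-\Lambda_+f_t^0$ tends to the left-hand side of (7.10).

Also, $\sum\|\varphi_i\|\le2C_1$, and $\pi_\epsilon$ is bounded on $|z|\le4Y$. The residue of $\pi_\epsilon\varphi_i$ near $\mathrm iH$ is $O(H\varphi_i(0))$, which is negligible against $e^{k(H)}$.

We can thus fix $X_1$ so large that $\prod\Psi_i\Psi_i^\sharp=1+o(1)$ on $|z|\le L$ and on all $B_\ell$, and, with constants again independent of $Y$,

$$\mathcal R(f_t)\lesssim1,\qquad\Lambda_+f_t=\Lambda_+(1/p)+e_G+\frac{c_1}n\big(\xi+o(H^{-N-1})\big).\tag{7.11}$$

Here we used (7.9) and $n/L\le H^{-N-1}$.

The function $A_t$ is entire, has all its zeros in the upper half-plane, and satisfies $A_t^\sharp=-A_t$. It is $M_t$ times a rational function asymptotic to $z$. By (7.6) and Lemma 2.1, it belongs to a weight in $\mathcal W^s$ for every admissible $t$.

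### 7.4. Exact cancellation

Assign to each label its own centres. In addition:

- to a grid label, assign the rim, background and inserted grid zeros in its class;
- to a successor $\ell^+$, assign the control point of $\ell$;
- to a spare label $\ell$, assign the zeros $X_i+\mathrm iH+t_\ell$ with $\ell(i)=\ell$.

This partitions the zeros of $A_t$ in the right half-plane that have height at least $Y$. The zeros assigned to one label are simple, finite in number, and lie in one class. Let $S_\ell(t)$ be the sum of the residues of $f_t$ at them.

Fix $\ell$, and write $y=y_\ell$, $\delta=\delta_\ell$ and $t^+=t_{\ell^+}$. We separate the factors of $A_tA_t^*$ near the centres. Let $P_\ell$ be the product of the following factors and their $*$-conjugates:

- the rational function $A_t/M_t$;
- the factors of $\Pi_t\Pi_t^\sharp$ whose pole is outside $B_\ell$;
- the factors $e^{u_b}$ with $|\zeta_b|\le x_\ell/2$.

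Then $P_\ell$ is holomorphic on $B_\ell$ and equals $z^2(1+o(1))$ there. By (7.5), the other $u_b$ contribute a relative error $O(x_\ell^{-N-4})$ at the centres.

Now consider the factors of $\Pi_t\Pi_t^*$ coming from $B_\ell$, at the point $z_j=\lambda_{\ell,j}+t_\ell$. The factor moving $\lambda_{\ell,j}$, multiplied by $U$, has derivative $U(z_j)/t_\ell$ there, read as a limit if $t_\ell=0$. Its conjugate equals $1-\bar t_\ell/(2\mathrm iy+t_\ell)$, which does not depend on $j$. For $j=0$, the control point contributes

$$\Big(1-\frac{t^+}{-\mathrm iy+t_\ell}\Big)\Big(1-\frac{\overline{t^+}}{3\mathrm iy+t_\ell}\Big).$$

All remaining factors are $1+O(\delta y^{-40})$. By Lemma 7.1(ii),

$$\operatorname{Res}_{z_j}f_t=\frac{\gamma\,\alpha_{\ell,j}}{P_\ell(z_j)}\Big(1+\mathbf 1_{j=0}\frac{\mathrm i}y\big(t^+-\tfrac13\overline{t^+}\big)+o(\delta/y)\Big),$$

where $\gamma=1+o(1)$ does not depend on $j$.

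The binomial coefficients in $\alpha_{\ell,j}$ form an $N$th difference with step $\lceil y\rceil^{40}$. The function $x_\ell^2/P_\ell$ is bounded on a disc of radius $y^{42}$. Cauchy's estimate therefore gives

$$\sum_{j=0}^N(-1)^j\binom Nj\frac{x_\ell^2}{P_\ell(z_j)}=O(y^{-2N})=o(\delta/y).$$

By (7.11), the minor poles contribute $O(e^{k(y)})$ to $S_\ell$. This is negligible compared with $\alpha_{\ell,0}x_\ell^{-2}\delta/y$, because $x_\ell$ is bounded by a fixed power of $y$. We conclude that

$$S_\ell(t)=\frac{\mathrm i\gamma\,\alpha_{\ell,0}}{yP_\ell(z_0)}\Big(t^+-\tfrac13\overline{t^+}+o(\delta)\Big).\tag{7.12}$$

The real-linear map $w\mapsto w-\bar w/3$ is invertible, and $\delta_{\ell^+}=2^{-N}\delta_\ell$. By (7.11) and (7.12), the system

$$S_\ell(t)=0\ \text{ for all }\ell,\qquad\Lambda_+f_t=\Lambda_+(1/p)+e_G\tag{7.13}$$

can therefore be written as

$$t_{\ell^+}=\varepsilon_\ell(t),\qquad\xi=\varepsilon(t),$$

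where $|\varepsilon_\ell|=o(\delta_{\ell^+})$ and $\|\varepsilon\|_1=o(H^{-N-1})$, uniformly in $\ell$ and $t$. These functions are continuous in the product topology, since $\Pi_t$ converges uniformly in $t$ and the integrals are dominated.

For large $Y$ they define a continuous self-map of the compact convex set

$$\prod_\ell\{|t_{\ell^+}|\le\delta_{\ell^+}\}\times\{\|\xi\|_1\le H^{-N-1}\}.$$

The Schauder–Tychonoff theorem (Rudin 1991, Theorem 5.28) gives a solution of (7.13). Write $f$ for the corresponding $f_t$.

Since $f^\sharp=f$ and $G^\sharp=G$, relation (7.13) and its mirror image show that

$$\int_{\mathbb R}f(x)e^{2\pi\mathrm ijx}dx=\int_0^1F(x)e^{2\pi\mathrm ijx}dx\tag{7.14}$$

for $0\le j\le J$. They also show that the residues cancel in every class outside $\mathcal P$. In each class of $\mathcal P$, the principal parts add up to that of $\mathcal S(1/p)+2G=F$.

Finally, $\sum|\operatorname{Res}_\zeta f|e^{-C\operatorname{Im}\zeta}<\infty$. For minor poles this follows from (7.11). A centre of height $y$ contributes $O(\exp(y^{1/5}-2Cy^{3/4}))$. Lemma 2.2 and (6.1), applied to $F$, now give (7.14) for all $j>J$.

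Thus $\mathcal Sf=F$. As $Y\to\infty$, we have $f\to1/p$ locally uniformly on $\mathbb R$. ∎

## 8. Proofs of the theorems

We first show the following for a strictly positive ARMA spectral density $F$.

$(\ast)$ *If $f_1\ge0$ is even, continuous and compactly supported, and $\mathcal Sf_1<F$, then $f_a\to f_1$ locally uniformly along a sequence in $\mathcal W^s(Z)$.*

Let $f_2=(1+x^2)f_1$ be supported in $[-R/2,R/2]$. Choose an even real polynomial $p_1$ with $|p_1^{-2}-f_2-\varepsilon|\le\varepsilon/2$ on $[-2R,2R]$. For large even $n_0$, the polynomial

$$p=(1+x^2)\big(p_1^2+(x/R)^{4n_0}\big)$$

has degree $4n_0+2$ and satisfies $(1+x^2)|1/p-f_1|\le2\varepsilon$ on $\mathbb R$. For small $\varepsilon$, Proposition 3.3 applies to it. A diagonal argument proves $(\ast)$.

*Proof of Theorem 3.1.* Taking $f_1=0$ in $(\ast)$ shows that 1 implies 3. Clearly 3 implies 2. Since $\mathcal Sf_a$ is always continuous and strictly positive, 2 implies 1. ∎

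*Proof of Theorem 3.2.* The spectral measure of $q$, reduced modulo one, is $F(x)dx$. So it has an even density $f_0$ with $\mathcal Sf_0=F$ almost everywhere.

Truncate $f_0$, convolve it with a narrow even smooth kernel, and multiply by a constant slightly below one. This gives $f_1$ as in $(\ast)$ with $\|f_1-f_0\|_{L^1}<\varepsilon$.

Every $a\in\mathcal W^s(Z)$ satisfies $\int f_a=\int f_0$. Along the sequence from $(\ast)$, therefore,

$$\limsup\|f_a-f_1\|_{L^1}\le\int f_0-\int f_1<\varepsilon.$$

It remains to use $\sup_t|q_a(t)-q(t)|\le\|f_a-f_0\|_{L^1}$. ∎

*Proof of Corollary 4.1.* (i) Let $\varrho\in[-1,1]$ and $\varepsilon>0$. Divide $(0,1/2)$ into short intervals. Since $t/2\pi$ is irrational, each has an integer translate on which $|\cos(tx)-\varrho|<\varepsilon$. Let $f_0$ equal $F$ on these translates and their reflections, and zero elsewhere. Then $\mathcal Sf_0=F$ almost everywhere, and the corresponding correlation at $t$ is within $\varepsilon$ of $\varrho$. Apply Theorem 3.2.

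(ii) Stability implies $a([-r,0])=-\chi_a(0)<0$. Under (2.1), this mass equals $-f_a(0)^{-1/2}$. We always have $0<f_a(0)<F(0)$, and by $(\ast)$ the values $f_a(0)$ are dense in this interval. Rescaling gives the stated endpoint.

The risk statements follow because an estimator has the same law under all weights in $\mathcal W^s(Z)$. ∎

## Appendix

We use the following classical facts.

*Hardy spaces* (Garnett 1981, Chapter II). An inner function in the upper half-plane that extends meromorphically to $\mathbb C$ has the form $\gamma e^{\mathrm ibz}B(z)$, with $|\gamma|=1$, $b\ge0$ and a Blaschke product $B$. If $u\in H^2$ and $u/B$ is holomorphic, then $u/B\in H^2$. For $u\in H^2$, the transform $\int u(x)e^{\mathrm itx}dx$ vanishes for almost all $t>0$.

*Interpolation* (Carleson 1958). Suppose that points $z_j$ in the upper half-plane satisfy

$$\inf_j\prod_{l\ne j}\Big|\frac{z_j-z_l}{z_j-\bar z_l}\Big|\ge\frac12.$$

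Then for every bounded sequence $(w_j)$ there is a holomorphic $v$ with $v(z_j)=w_j$ and $\sup|v|\lesssim\sup_j|w_j|$. The constant is absolute.

*Cauchy integrals* (Muskhelishvili 1953, Chapter 2). Consider a smooth graph with bounded slope and curvature, and a $C^1$ density on it supported in an arc of bounded length. Its Cauchy integral is bounded in the plane by a multiple of the $C^1$ norm of the density. It has continuous boundary values from both sides, and their difference is the density (the Plemelj formula).

**Lemma A.1.** *Let each $u_b$ be holomorphic for $|z|\ge R_b\ge1$ and vanish at infinity. Suppose that $|u_b|\le\varepsilon_b$ there and on $\mathbb R$. If $\sum_b\varepsilon_bR_b^m<\infty$, then*

$$\sum_bu_b(x)=\sum_{j=1}^{m-1}c_jx^{-j}+O(|x|^{-m}),\qquad x\to\pm\infty.$$

*Proof.* The Laurent coefficients of $u_b$ satisfy $|c_{b,j}|\le\varepsilon_bR_b^j$. Hence

$$\Big|u_b(x)-\sum_{j<m}c_{b,j}x^{-j}\Big|\lesssim\varepsilon_b(R_b/|x|)^m.$$

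For $|x|\ge2R_b$ this follows by summing the tail of the series. For $0<|x|\le2R_b$, each term on the left obeys the bound separately. Now sum over $b$. ∎
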